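# A One-Invariant Proof of the Count-Min Error Bound for Graph-based Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation with $m$ labels keeps $m$ scores on every node of a graph. The MAD-Sketch algorithm of Talukdar and Cohen keeps a count-min sketch instead. Their main theorem says that, for $k$-sparse seeds, width $ek/\epsilon$ and depth $\ln(m/\delta)$ give error below $\epsilon$ with probability $1-\delta$. In this paper, we prove this bound at each node, with the same constants, from one invariant and one use of Markov's inequality. The proof uses no theorem about sketches and no bound on the propagated scores, and it drops two of the original hypotheses. As printed, the theorem claims the bound at all $n$ nodes simultaneously. We show that this claim is false, and that the same proof establishes it at depth $\ln(nm/\delta)$.

## 1 Introduction

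Many graph-based semi-supervised learning (SSL) algorithms repeatedly replace the label scores of a node by an average involving its neighbors. Modified Adsorption (MAD) [9] and the harmonic method [11] are two examples. To handle large label sets, Talukdar and Cohen [8] introduced MAD-Sketch, which averages count-min sketches [2] in place of score vectors. Their main theorem [8, Theorem 2] bounds the resulting error.

Their proof follows the *scores* through the graph. It needs two facts about every iteration: each stored table is the sketch of the exact score vector, and that vector has $\ell_1$ norm at most $k$. It then applies the count-min theorem of Cormode and Muthukrishnan, followed by a union bound.

We follow the *error* instead. The amount by which a counter exceeds the true score obeys the same averaging rule as the score. It therefore suffices to bound its mean on the inputs, where it has an explicit formula. Multiplying over the rows of the sketch finishes the proof.

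The statement needs one correction. In [8], the error is defined as a maximum over nodes and labels, but the depth $\ln(m/\delta)$ pays only for a union bound over labels. What that argument establishes is the bound for all labels at any given node. We prove this in full (Theorem 1), and obtain the bound for all nodes at depth $\ln(nm/\delta)$ (Corollary 1). We do not prove the all-nodes claim at the printed depth, because it is false (Theorem 3). The conclusion that $O(\log m)$ counters per node suffice, for fixed $k,\epsilon,\delta$, does remain true for all nodes at once (Theorem 2).

## 2 Related Work

The closest work is [8], which contains the only earlier proof of this theorem that we know of. The observation that the MAD update is a weighted average is taken from there. Sarlós et al. [7] had earlier propagated sketches to compute personalized PageRank. Ravi and Diao [6] later treated large label sets with a different algorithm, which retains only the top labels at each node.

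Computing the expected mass that collides with a label, and exploiting the independence of the rows, are both due to Cormode and Muthukrishnan [2]. See [1] for an exposition, and [10] for the view of a counter as a true value plus nonnegative noise. The usual analysis multiplies tail bounds for the rows. We multiply their means, after bounding a minimum by a geometric mean. These tools are all elementary. Our contribution is to arrange them so that one invariant carries the proof, and to correct the statement.

The distinction between guarantees for one vector and for all vectors is well known in sketching. Theorem 2 adapts the random-code argument described by Nelson, Nguyễn and Woodruff [5, Section 2], who trace the connection with codes to Ganguly and Majumder [3]. Our first counterexample uses a standard counting argument from the theory of superimposed codes [4].

## 3 Preliminaries

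### 3.1 Count-Min Sketches (CMS)

Let $C$ be a set of $m$ labels. A sketch of width $w$ and depth $d$ uses independent random functions $h_1,\dots,h_d:C\to\{1,\dots,w\}$. We assume only that
$$\Pr[h_j(a)=h_j(b)]\le 1/w\qquad\text{for } a\ne b,$$
which holds for any pairwise-independent family. The sketch of $y\in\mathbb R^C$ is the table
$$\mathbb S[j,i]=\sum_{a:\,h_j(a)=i}y_a .$$
A query for label $\ell$ returns $\min_j\mathbb S[j,h_j(\ell)]$.

### 3.2 Graph-based Semi-Supervised Learning

**Notation.** The graph has a set $V$ of $n$ nodes. Node $v$ has two *input vectors* in $\mathbb R^C$, its seed labeling $Q_v$ and its prior $R_v$. It also has a seed weight $S_{vv}\ge0$. We write $A_{uv}=W'_{uv}+W'_{vu}\ge 0$, where $W'$ is the matrix of edge weights used by MAD. As in [8], a nonnegative vector is *$k$-sparse* if its entries sum to at most $k$.

**Modified Adsorption (MAD).** Given $\mu_1,\mu_2,\mu_3\ge0$, MAD starts at $Y^{(0)}=Q$ and iterates
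$$Y_v^{(t+1)}=\frac{\mu_1S_{vv}\,Q_v+\mu_2\sum_{u\ne v}A_{uv}\,Y_u^{(t)}+\mu_3\,R_v}{\mu_1S_{vv}+\mu_2\sum_{u\ne v}A_{uv}+\mu_3}.\tag{1}$$
The denominator $M_{vv}$ is assumed positive, so (1) is a weighted average.

Two conventions are implicit in the proof in [8], and we make them explicit. First, self-loops are omitted, since they do not affect the graph Laplacian in MAD's objective. Second, the sparsity assumption covers the priors as well as the seeds. Some such bound is necessary, because an isolated unlabeled node has $Y_v=R_v$. It is automatic when there is no prior.

## 4 MAD-Sketch

MAD-Sketch sketches every input vector, using the same hash functions at all nodes. It then runs (1) on these tables, entry by entry, starting from the sketches of the $Q_v$. Let $\mathbb S_v^{(t)}$ be the table at node $v$ after $t$ iterations. The estimate for label $\ell$ and its error are
$$\hat Y^{(t)}_{v\ell}=\min_j\mathbb S^{(t)}_v[j,h_j(\ell)],\qquad \Delta_{v\ell}=\hat Y^{(t)}_{v\ell}-Y^{(t)}_{v\ell}.$$
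The iteration count $t$ is arbitrary but fixed. The hash functions are the only source of randomness.

## 5 Analysis

### 5.1 Sparse initial labelings

When a table $\mathbb S$ is stored in place of a vector $y$, we call $\mathbb S[j,h_j(\ell)]-y_\ell$ its *$(j,\ell)$-excess*. This is the only quantity we need to track.

**Theorem 1.** *Suppose all input vectors are $k$-sparse. Then at every node $v$ the errors are nonnegative and satisfy*
$$\mathbb E\sum_{\ell\in C}\Delta_{v\ell}^{\,d}\le m\,(k/w)^d.\tag{2}$$
*In particular, if $w\ge ek/\epsilon$ and $d\ge\ln(m/\delta)$, then $\max_\ell\Delta_{v\ell}<\epsilon$ with probability at least $1-\delta$.*

*Proof.* The invariant is:

> Every $(j,\ell)$-excess is a nonnegative function of $h_j$ alone, with mean at most $k/w$.

It holds for an input vector $q$, whose excess is $\sum_{a\ne\ell}q_a\mathbf 1[h_j(a)=h_j(\ell)]$. Tables and scores both obey (1), so each new excess is a weighted average of earlier $(j,\ell)$-excesses, with nonrandom weights. Hence the invariant persists.

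Let $x_{j\ell}$ be the excesses at $v$ after $t$ iterations, so that $\Delta_{v\ell}=\min_jx_{j\ell}\ge0$. As the $h_j$ are independent,
$$\mathbb E\sum_\ell\Delta_{v\ell}^{\,d}\;\le\;\mathbb E\sum_\ell\prod_{j=1}^d x_{j\ell}\;=\;\sum_\ell\prod_{j=1}^d\mathbb E\,x_{j\ell}\;\le\; m\,(k/w)^d .$$
For the stated $w$ and $d$, this is at most $me^{-d}\epsilon^d\le\delta\epsilon^d$. By Markov's inequality, $\sum_\ell\Delta_{v\ell}^{\,d}<\epsilon^d$ with probability at least $1-\delta$, and then every $\Delta_{v\ell}$ is below $\epsilon$. $\square$

The one induction above replaces both inductive facts needed in [8]. We never identify a propagated table as a sketch, and we never bound the norm of a propagated vector. The displayed line and a single use of Markov's inequality replace the appeal to the count-min theorem and the union bound.

Theorem 1 does not require binary seeds or $\mu_1+\mu_2+\mu_3\le1$, both of which are assumed in [8]. It also holds for the limit whenever the two iterations converge: there are finitely many choices of hash functions, so the expectation in (2) is a finite sum and passes to the limit.

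To control several nodes at once, we add up their bounds.

**Corollary 1.** *Suppose all input vectors are $k$-sparse, $w\ge ek/\epsilon$ and $d\ge\ln(nm/\delta)$. Then $\max_{v,\ell}\Delta_{v\ell}<\epsilon$ with probability at least $1-\delta$.*

*Proof.* Summing (2) over $v$ gives $\mathbb E\sum_{v,\ell}\Delta_{v\ell}^{\,d}\le nme^{-d}\epsilon^d\le\delta\epsilon^d$. Apply Markov's inequality. $\square$

The only feature of MAD we used is that it averages with nonrandom weights. The proof therefore applies unchanged to the harmonic method [11].

### 5.2 A depth independent of the graph

The rest of the paper concerns the all-nodes claim and is not needed for Theorem 1. We first show that the dependence on $n$ in Corollary 1 can be traded for a factor of order $k/\epsilon$, by the argument of [5].

**Theorem 2.** *Let $w\ge ek/\epsilon$ and $d\ge (ek/\epsilon)\ln(m^2/\delta)$. With probability at least $1-\delta$, the hash functions give $\max_{v,\ell}\Delta_{v\ell}<\epsilon$ for every graph, every choice of $k$-sparse inputs and every $t$.*

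*Proof.* Put $r=\epsilon d/k$. For $a\ne b$, let $c_{ab}$ be the number of rows $j$ with $h_j(a)=h_j(b)$. Since $d/w\le r/e$,
$$\Pr[c_{ab}\ge r]\le e^{-r}\,\mathbb E\,e^{c_{ab}}\le e^{-r}\Big(1+\frac{e-1}{w}\Big)^d\le e^{-r/e}\le\frac{\delta}{m^2}.$$
So with probability at least $1-\delta$, the largest of these counts, $c$, is less than $r$.

For an input vector $q$ and a label $\ell$, the $d$ excesses sum to $\sum_{a\ne\ell}q_ac_{a\ell}\le kc$. Weighted averaging preserves this bound. At every node and iteration, the smallest of the $d$ excesses is therefore at most $kc/d$, which is below $\epsilon$ when $c<r$. $\square$

## 6 Counterexamples

We now show that the printed statement had to be corrected. Both examples use values from the experiments of [8]:
$$m=10^4,\qquad \epsilon=0.05,\qquad \delta=0.1,\qquad (\mu_1,\mu_2,\mu_3)=(0.98,\,0.01,\,0.01).$$
Seed nodes have $S_{vv}=1$, and all other nodes have $S_{vv}=0$ and $Q_v=0$.

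| Example | Nodes | $k$ | $w=\lceil ek/\epsilon\rceil$ | $d=\lceil\ln(m/\delta)\rceil$ | Hash functions | Failure probability |
|---|---|---|---|---|---|---|
| A | $\binom{10^4}{12}$ | 12 | 653 | 12 | arbitrary | $1$ |
| B | 10,200 | 1 | 55 | 12 | fully random | $>1/4$ |

Example A shows that no hash family can rescue the claim. Example B shows that it already fails on a small graph, with the sketch size that [8] prescribes for its Flickr-10k dataset.

**Theorem 3.** *For each row of the table, there is an instance with binary $k$-sparse inputs such that, for every $t\ge1$ and in the limit, $\max_{v,\ell}\Delta_{v\ell}>\epsilon$ with the probability shown.*

*Proof.* **Example A.** For each set $T$ of 12 labels, take an isolated seed node whose $Q_v$ and $R_v$ both equal the indicator vector of $T$. Its scores and its table never change.

Fix any hash functions. There are only $wd=7836$ counters, so at most 7836 labels have a counter to themselves in some row. Some label $\ell$ therefore shares its counter with another label in every row. Choose one such label per row, and extend these to a 12-element set $T$ not containing $\ell$. At the node for $T$, label $\ell$ has score $0$ and estimate at least $1$.

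**Example B.** Take 200 disjoint stars with 18 leaves each, together with 6400 isolated nodes. Seed each leaf and each isolated node with its own label. Set $R=0$, and $A_{uv}=1$ on each edge.

A leaf has $M_{vv}=1$, so the counters of its own label always hold at least $0.98$ there. A center has $M_{vv}=0.19$. For $t\ge1$, every counter at a center to which one of its leaf labels hashes therefore holds at least $0.98/19>\epsilon$.

For a star $s$ and the label $\ell$ of an isolated node, let $B_{s\ell}$ be the event that $\ell$ collides, in every row, with some leaf label of $s$. The exact score of $\ell$ at the center of $s$ is $0$, so $B_{s\ell}$ forces an error of at least $0.98/19$. Each such event has probability
$$p=\big(1-(54/55)^{18}\big)^{12},$$
and their probabilities sum to $\lambda=200\cdot6400\,p$, which lies between $0.31$ and $0.32$.

Two events belonging to different stars are independent. Indeed, given the hash values of the isolated labels, each has probability $p$, and they depend on disjoint sets of hash values. For the same star and $\ell'\ne\ell$, we have $\Pr[B_{s\ell'}\mid B_{s\ell}]\le(18/55)^{12}$, because the leaf labels occupy at most 18 counters in each row. Since $6400\,(18/55)^{12}<0.01$, Bonferroni's inequality gives
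$$\Pr\Big[\bigcup_{s,\ell}B_{s\ell}\Big]\ge\lambda-\tfrac12\big(\lambda^2+0.01\,\lambda\big)>0.31\cdot0.835>\tfrac14 .\qquad\square$$

## 7 Conclusion

The accuracy of MAD-Sketch follows from one invariant: the excess in a counter is nonnegative, depends on a single hash function, and has mean at most $k/w$. This gives the bound of Talukdar and Cohen at each node, with the original width and depth and without two of the original hypotheses. The bound for all nodes at once fails at that depth, but holds at depth $\min\{\ln(nm/\delta),\,(ek/\epsilon)\ln(m^2/\delta)\}$.

## References

[1] J. Aspnes. Notes on randomized algorithms. arXiv:2003.01902.

[2] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1):58–75, 2005.

[3] S. Ganguly and A. Majumder. CR-precis: a deterministic summary structure for update data streams. arXiv:cs/0609032.

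[4] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4):363–377, 1964.

[5] J. Nelson, H. L. Nguyễn, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725.

[6] S. Ravi and Q. Diao. Large scale distributed semi-supervised learning using streaming approximation. In *AISTATS*, 2016. arXiv:1512.01752.

[7] T. Sarlós, A. A. Benczúr, K. Csalogány, D. Fogaras, and B. Rácz. To randomize or not to randomize: space optimal summaries for hyperlink analysis. In *WWW*, 2006.

[8] P. P. Talukdar and W. Cohen. Scaling graph-based semi supervised learning to large number of labels using count-min sketch. In *AISTATS*, 2014. arXiv:1310.2959.

[9] P. P. Talukdar and K. Crammer. New regularized algorithms for transductive learning. In *ECML-PKDD*, 2009.

[10] D. Ting. Count-Min: optimal estimation and tight error bounds using empirical error distributions. arXiv:1811.04150.

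[11] X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.
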